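# SHARP BOUNDS FOR STATIONARY POINTS OF THE EXPECTED RESIDUAL OF STRONGLY MONOTONE STOCHASTIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing projected gradient (SPG) method of Zhang and Chen finds stationary points of the expected residual, defined by the "min" function, of a stochastic linear complementarity problem. We study how far from optimal these points can be when the data have finite second moments and the mean matrix is positive definite. Let $\delta<1$ satisfy $E\|(I-M)d\|^2\le\delta^2E\|(I+M)d\|^2$ for all $d$. If $\delta^2<1/2$, every stationary value is at most $(1-2\delta^2)^{-2}$ times the minimum, and this factor is best possible. If the matrix is not random, a finite factor persists as long as $\delta^4<1/2$, and in the additional range $\delta^2\ge1/2$ the best factor is exactly $(1-2\delta^4)^{-2}$. Beyond these thresholds, the SPG method can converge from an open set of initial points to a nonglobal local minimizer, even though all scenarios share a solution. For symmetric matrices under the best scalar scaling, the thresholds are the condition numbers $17+12\sqrt2\approx33.97$ and $\big((2^{1/4}+1)/(2^{1/4}-1)\big)^2\approx133.87$.

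**Key words.** Stochastic linear complementarity problem; expected residual minimization; smoothing projected gradient method; spurious local minimizer; Cayley transform

**AMS subject classifications.** 90C33, 90C26, 90C15

## 1. Introduction.

Expected residual minimization (ERM) was introduced by Chen and Fukushima [3] as a model for the stochastic linear complementarity problem (SLCP)

$$x\ge0,\qquad F_\omega(x):=M(\omega)x+q(\omega)\ge0,\qquad x^TF_\omega(x)=0,\qquad \omega\in\Omega .$$

With the "min" function, the model is

$$f^*:=\min_{x\in R^n_+}f(x),\qquad f(x):=E\|H_\omega(x)\|^2,\qquad H_\omega(x):=\min(x,F_\omega(x)). \tag{1.1}$$

Zhang and Chen [11] designed the smoothing projected gradient (SPG) method for nonsmooth, nonconvex problems such as (1.1), and proved that its accumulation points are stationary. Their experiments suggest more. On every reported test problem with $f^*=0$, the method found the global minimizer [11, Table 4.1]. We ask how far their convergence theorem can be strengthened in this direction.

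For one scenario with a positive definite matrix, stationary points of the residual solve the problem; see [5, Section 5.8] for the classical theory. For several scenarios, solvability and error bounds are studied in [3, 4, 7]. Those results describe global minimizers, or bound errors in terms of the residual, but do not bound the residual at a stationary point. Agdeppa, Yamashita and Fukushima [1] obtain convex models by replacing the "min" function with gap functions. We know of no earlier comparison of the stationary values of (1.1) with $f^*$.

Throughout, we assume that $E[\|M\|^2+\|q\|^2]<\infty$ and that $E[M]$ is positive definite, though not necessarily symmetric. Since
$$E\|(I+M)d\|^2-E\|(I-M)d\|^2=4d^TE[M]d,$$
positive definiteness is equivalent to the existence of $\delta\in(0,1)$ with

$$E\|(I-M)d\|^2\le\delta^2\,E\|(I+M)d\|^2\qquad\text{for all } d\in R^n. \tag{1.2}$$

For a fixed matrix, (1.2) says that the Cayley transform $(I-M)(I+M)^{-1}$ has norm at most $\delta$. Condition (1.2) also holds if every $M(\omega)$ is symmetric with spectrum in

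$$\mathcal I_\delta:=\Big[\frac{1-\delta}{1+\delta},\ \frac{1+\delta}{1-\delta}\Big]=[\kappa^{-1/2},\kappa^{1/2}],\qquad\text{where } \delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Our results give the smallest $C$ such that $f(x)\le Cf^*$ at every stationary point of every problem satisfying (1.2).

| | $M$ and $q$ random | only $q$ random |
|---|---|---|
| $\delta^2<1/2$ | $(1-2\delta^2)^{-2}$ | between $(1-\delta^2)^{-1}$ and $(1-\delta^2)^{-2}$ |
| $1/2\le\delta^2<1/\sqrt2$ | $\infty$ | $(1-2\delta^4)^{-2}$ |
| $\delta^2\ge1/\sqrt2$ | $\infty$ | $\infty$ |

The upper bounds hold in every dimension and for every distribution. The lower bounds use finitely many scenarios, symmetric positive definite matrices, and strict local minimizers that attract the SPG method.

A small example separates the two columns. Take, with equal probabilities,

$$M=\begin{pmatrix}1&-3\\-3&10\end{pmatrix},\ q=\begin{pmatrix}5\\0\end{pmatrix}\qquad\text{or}\qquad M=\begin{pmatrix}10&-3\\-3&1\end{pmatrix},\ q=\begin{pmatrix}0\\5\end{pmatrix}.$$

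Then $f(0)=0$, while $(2,2)^T$ is a strict local minimizer with value $5$. Each matrix satisfies (1.2) with $\delta^2=9/13<1/\sqrt2$. Hence, when $f^*=0$, neither matrix alone admits a nonglobal stationary point, whatever the distribution of $q$.

Several ideas come from earlier work. Writing "min" through an absolute value, which leads to the Cayley transform, is standard; see [8]. Summing a pointwise inequality against a first-order condition, and building examples from its equality cases, follows the local smoothness method of Roughgarden and Schoppmann [10]. Sharp thresholds for spurious local minimizers in matrix recovery were obtained in [12].

Section 2 derives a basic inequality for stationary points. Section 3 proves the upper bounds and applies them to the SPG method. Section 4 gives the examples.

For random vectors we write $\langle X,Y\rangle=E[X^TY]$ and $\|X\|_E^2=\langle X,X\rangle$. We usually omit $\omega$. The product $\sigma v$ of two vectors is componentwise, $\mathbf 1$ is the vector of ones, and $\gamma:=\delta^2$.

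## 2. Stationary points and the SPG method.

Let $\rho$ be a piecewise continuous, symmetric probability density with finite first moment. The Chen–Mangasarian smoothing [2] used in [11] is

$$\tilde H_i(x,\mu)=x_i-\int\max(0,\,x_i-F_i(x)-\mu s)\rho(s)\,ds,\qquad \tilde f(x,\mu)=\|\tilde H(x,\mu)\|_E^2 .$$

It satisfies $\|\tilde H(x,\mu)-H(x)\|\le C_0\mu$, where $C_0$ depends only on $n$ and $\rho$.

Let $G_{\tilde f}(x)$ be the set of limits of $\nabla_x\tilde f(x^k,\mu_k)$ as $x^k\to x$ and $\mu_k\downarrow0$. A point $x\ge0$ is a *stationary point associated with* $\tilde f$ if

$$V^T(x-y)\le0\qquad\text{for all }y\in R^n_+ \tag{2.1}$$

for some $V\in G_{\tilde f}(x)$. It is *Clarke stationary* if (2.1) holds for some $V$ in the Clarke generalized gradient $\partial f(x)$.

The SPG method [11, Algorithm 2.1] passes from $x^k$ to $x^{k+1}$ by projected gradient steps that do not increase $\tilde f(\cdot,\mu_k)$. The step sizes are bounded by a constant $\bar\alpha$, and $\mu_k$ decreases at least geometrically. By [11, Theorem 2.6], each accumulation point of $\{x^k\}$ is a stationary point associated with $\tilde f$.

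One definition covers both notions.

**Definition 2.1.** *A selection at $x\ge0$ is a random vector $\sigma\in[-1,1]^n$ such that $\sigma_i=1$ when $x_i<F_i(x)$ and $\sigma_i=-1$ when $x_i>F_i(x)$. Put*

$$J_\sigma=\tfrac12(I+M)+\tfrac12\operatorname{diag}(\sigma)(I-M).$$

*We call $x$ weakly stationary if (2.1) holds with $V=2E[J_\sigma^TH(x)]$ for some selection $\sigma$.*

**Lemma 2.2.** *Stationary points associated with $\tilde f$, Clarke stationary points, and local minimizers of (1.1) are all weakly stationary.*

*Proof.* Let $x^k\to x$, $\mu_k\downarrow0$ and $\nabla_x\tilde f(x^k,\mu_k)\to V$. Differentiating under the expectation gives

$$\nabla_x\tilde f(x^k,\mu_k)=2E[J_{\sigma^k}^T\tilde H(x^k,\mu_k)],\qquad \sigma_i^k=1-2\int_{-\infty}^{(x^k_i-F_i(x^k))/\mu_k}\rho(s)\,ds .$$

A subsequence of $\{\sigma^k\}$ converges weakly in $L^2$ to some $\sigma\in[-1,1]^n$. Being uniformly bounded, it also converges against every integrable function. Where $x_i\ne F_i(x)$, the numbers $\sigma_i^k$ converge pointwise to the value required in Definition 2.1. So $\sigma$ is a selection. Since $\tilde H(x^k,\mu_k)\to H(x)$ in $L^2$, we get $V=2E[J_\sigma^TH(x)]$.

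The vectors of this form make up a convex set. Moreover, $\partial f(x)\subseteq\operatorname{co}G_{\tilde f}(x)$ by [9, Theorem 9.61 and Corollary 8.47], as noted in [11, Section 2]. Finally, local minimizers are Clarke stationary. □

For the rest of this section, let $x$ be weakly stationary with selection $\sigma$, and let $y\in R^n_+$. Set

$$H=H(x),\quad \xi=H(x)-H(y),\quad d=x-y,\quad u=\tfrac12(I+M)d,\quad v=\tfrac12(I-M)d .$$

**Lemma 2.3.** *Under (1.2),*

(i) $\|v\|_E^2\le\gamma\|u\|_E^2$;

(ii) $\sigma_iv_i\le\xi_i-u_i\le|v_i|$ *for each $i$;*

(iii) $\langle H,u+\sigma v\rangle\le0$.

*Proof.* Part (i) is (1.2). Part (iii) is (2.1), because $J_\sigma d=u+\sigma v$.

For (ii), let $s=(x_i-F_i(x))/2$. From $\min(a,b)=(a+b-|a-b|)/2$ we obtain
$$\xi_i-u_i=|s-v_i|-|s|.$$
This is at most $|v_i|$. It is at least $\sigma_iv_i$, because $|s|=-\sigma_is$ and $|s-v_i|\ge-\sigma_i(s-v_i)$. □

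**Lemma 2.4.** *Assume (1.2). Let $R>0$ be such that $\lambda:=1-\gamma-\gamma/R>0$, and put $K=\gamma(R+1)$. Then*

$$f(y)\ \ge\ \lambda\Big(f(x)+2\langle H,\sigma v\rangle+\frac1K\|v\|_E^2\Big)+\frac KR\Big\|H-\frac RK(\xi-\lambda u)\Big\|_E^2 . \tag{2.2}$$

*Proof.* Apply the identity
$$\|(1-\lambda)A+\lambda B\|_E^2=(1-\lambda)\|A\|_E^2+\lambda\|B\|_E^2-\lambda(1-\lambda)\|A-B\|_E^2$$
to $A=\xi-H$ and $B=\xi-u$. As $\|A\|_E^2=f(y)$, this yields

$$f(y)=\lambda\|H-u\|_E^2-\frac{\lambda}{1-\lambda}\|\xi-u\|_E^2+(1-\lambda)\Big\|H-\frac{\xi-\lambda u}{1-\lambda}\Big\|_E^2 .$$

By Lemma 2.3,
$$\|H-u\|_E^2\ge f(x)+2\langle H,\sigma v\rangle+\frac1\gamma\|v\|_E^2,\qquad \|\xi-u\|_E\le\|v\|_E .$$
Now use $1-\lambda=K/R$ and $1/\gamma-1/(1-\lambda)=1/K$. □

## 3. Upper bounds for the ERM formulation.

The minimum in (1.1) is attained. Indeed, $x_iF_i(x)=H_i(x)\max(x_i,F_i(x))$, so

$$x^TE[M]x+E[q]^Tx\le\sqrt{f(x)}\,\big(\|x\|+\|F(x)\|_E\big), \tag{3.1}$$

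and therefore $f(x)\to\infty$ as $\|x\|\to\infty$.

### 3.1. Random matrix.

**Theorem 3.1.** *If (1.2) holds with $\delta^2<1/2$, then every weakly stationary point satisfies*

$$f(x)\le\frac{f^*}{(1-2\delta^2)^2}.$$

*Proof.* Take $R=1$ in Lemma 2.4, so that $\lambda=1-2\gamma$ and $K=2\gamma$. Drop the last term of (2.2). Since $2\langle H,\sigma v\rangle+\|v\|_E^2/K\ge-Kf(x)$, we obtain $f(y)\ge(1-2\gamma)^2f(x)$ for every $y\ge0$. □

Multiplying $M$ and $q$ by a positive constant changes $f$ but not the solutions of the SLCP. To see whether a scaling other than $\mathcal I_\delta$ could do better, we consider an arbitrary spectral interval $[m,L]$ with $0<m<L$. Define

$$\Delta(m,L)=\max\Big\{\sqrt L-\sqrt m,\ \frac1{\sqrt m}-\frac1{\sqrt L}\Big\}.$$

**Theorem 3.2.** *Let $\Delta(m,L)<2$. There is a finite $C$, depending only on $m$ and $L$, with the following property. If every $M(\omega)$ is symmetric with spectrum in $[m,L]$, then $f(x)\le Cf^*$ at every weakly stationary point.*

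*Proof.* Since $\Delta<2$, we can choose $\Lambda$ with

$$\max\Big\{\frac{(L-m)^2}4,\ \frac{(L-m)^2}{4mL},\ (\sqrt L-\sqrt m)^2\Big\}<\Lambda<(\sqrt L+\sqrt m)^2 .$$

Let $Q(s,t)=(t-ms)(t-Ls)$. The three forms $Q+\Lambda s^2$, $Q+\Lambda t^2$ and $Q+\Lambda st$ have negative discriminants and are positive definite. So each is at least $\Lambda\eta(s^2+t^2)$ for some $\eta\in(0,1)$.

Use the notation of Section 2, and put $z=Md$ and $w=u+\sigma v$. Both $\xi_i$ and $w_i$ lie between $d_i=u_i+v_i$ and $z_i=u_i-v_i$. Hence $\xi_iw_i\ge\min(d_i^2,z_i^2,d_iz_i)$, and

$$Q(d_i,z_i)+\Lambda\xi_iw_i\ge\Lambda\eta(d_i^2+z_i^2)\ge\tfrac12\Lambda\eta(\xi_i^2+w_i^2).$$

We have $\sum_iQ(d_i,z_i)=d^T(M-mI)(M-LI)d\le0$. It follows that $2\langle\xi,w\rangle\ge\eta(\|\xi\|_E^2+\|w\|_E^2)$, and so $\|\xi-\eta w\|_E^2\le(1-\eta^2)\|\xi\|_E^2$. By Lemma 2.3(iii),

$$\langle H,\xi\rangle\le\langle H,\xi-\eta w\rangle\le\sqrt{1-\eta^2}\,\|H\|_E\|\xi\|_E .$$

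Therefore $f(y)=\|H-\xi\|_E^2\ge\eta^2f(x)$. □

### 3.2. Fixed matrix.

When $M$ is not random, neither are $u$ and $v$. We can then use the term dropped from (2.2), together with the lower bound in Lemma 2.3(ii). Choose parameters as follows:

$$\begin{array}{ll} b=R=c=\dfrac1{1-\gamma} & \text{if } 0<\gamma\le\tfrac12,\\[2mm] b=2,\quad R=1+2\gamma,\quad c=\dfrac1{1-2\gamma^2} & \text{if } \tfrac12\le\gamma<\tfrac1{\sqrt2}.\end{array} \tag{3.2}$$

In both cases $R=1+\gamma b$, $1\le R\le1+\sqrt2$ and $b\le\min(2,R,c)$. The number $\lambda$ of Lemma 2.4 equals $1/(cR)$.

**Lemma 3.3.** *Let $X$ be a square integrable random variable, $\sigma$ a random sign, and $\nu$ a real number. Let $W$ be a random variable with $R\sigma\nu\le W\le R|\nu|$, and put $g=E[\sigma X]$. With the parameters (3.2),*

$$\nu^2+2\nu g+c\operatorname{Var}(X-W)+(R-b)E[X^2]+b\big((EX)^2-\gamma g^2\big)\ge0. \tag{3.3}$$

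*Proof.* Changing the signs of both $\sigma$ and $\nu$ if necessary, we assume $\nu\ge0$. Replace $X$ and $W$ by their conditional expectations given $\sigma$. This preserves $EX$, $g$ and the bounds on $W$, and it increases neither $E[X^2]$ nor $\operatorname{Var}(X-W)$.

We may thus write $X=\zeta+t\sigma$ and $W=\zeta'+t'\sigma$ with constants $\zeta,t,\zeta',t'$. We have $W=R\nu$ when $\sigma=1$, and $|W|\le R\nu$ always, so $t'\in[0,R\nu]$. (If $\sigma$ is constant, take $t'=0$.)

Let $s=E\sigma$. Then

$$g=s\zeta+t,\qquad E[X^2]-g^2=(1-s^2)\zeta^2,\qquad \operatorname{Var}X=(1-s^2)t^2 .$$

Since $R=1+\gamma b$, the left side of (3.3) equals

$$(\nu+t+s\zeta)^2+(1-s^2)\big(R\zeta^2-bt^2+c(t-t')^2\big).$$

Now $R\ge1$, and
$$(\nu+t+s\zeta)^2+(1-s^2)\zeta^2=(1-s^2)(\nu+t)^2+\big(\zeta+s(\nu+t)\big)^2.$$
So it suffices to prove that, for all real $t$,

$$\varphi(t):=(\nu+t)^2-bt^2+c\operatorname{dist}(t,[0,R\nu])^2\ge0 .$$

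If $t\le0$, this follows from $c\ge b$. If $0\le t\le R\nu$, then $\nu+t\ge(1+1/R)t\ge\sqrt2\,t$, and it follows from $b\le2$. If $t\ge R\nu$, the two cases of (3.2) give respectively

$$\varphi(t)=\big(t-(R^2-1)\nu\big)^2+R^2(2-R)(1+R)\nu^2,\qquad \varphi(t)=\frac{2\big(\gamma t-(1+\gamma)\nu\big)^2}{1-2\gamma^2}.$$

Both are nonnegative, the first because $R\le2$ in that case. □

**Theorem 3.4.** *Let $M$ be a fixed matrix satisfying (1.2), and let $q$ be random. Every weakly stationary point satisfies*

$$f(x)\le\frac{f^*}{(1-\delta^2)^2}\quad\text{if }\delta^2\le\frac12,\qquad\qquad f(x)\le\frac{f^*}{(1-2\delta^4)^2}\quad\text{if }\frac12\le\delta^2<\frac1{\sqrt2}.$$

*Proof.* Enlarge the probability space and replace each $\sigma_i$ by a random sign whose conditional mean given $\omega$ is $\sigma_i$. This is again a selection, and it gives the same $V$. So we may assume $\sigma\in\{-1,1\}^n$. Put

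$$a=\tfrac12E[(\mathbf 1+\sigma)H],\qquad h=\tfrac12E[(\mathbf 1-\sigma)H],\qquad g=E[\sigma H]=a-h .$$

Then $EH=a+h$ and $V=2(a+M^Th)$. We first show that

$$\|EH\|^2\le\gamma\|g\|^2 . \tag{3.4}$$

The Cayley transform of $M^T$ is the transpose of that of $M$, so $M^T$ also satisfies (1.2). With $p=M^Th$, this gives

$$\sum_i\big[(h_i-p_i)^2-\gamma(h_i+p_i)^2\big]\le0 .$$

By (2.1), $V\ge0$, and $V_i=0$ whenever $x_i>0$. If $x_i>0$, then $p_i=-a_i$, and the $i$th term equals $(EH_i)^2-\gamma g_i^2$. If $x_i=0$, then $H_i\le0$, with equality when $\sigma_i=1$. Hence $a_i=0$ and $h_i\le0\le p_i$. In this case the $i$th term is

$$(1-\gamma)(h_i^2+p_i^2)-2(1+\gamma)h_ip_i\ \ge\ (1-\gamma)h_i^2=(EH_i)^2-\gamma g_i^2 .$$

Summing over $i$ proves (3.4).

Now apply Lemma 2.4 with $R$ from (3.2). Put $\nu_i=v_i/K$ and $W_i=R(\xi_i-u_i)/K$. As $u$ is not random, the squared norm at the end of (2.2) is at least $\sum_i\operatorname{Var}(H_i-W_i)$. Since $1/R=\lambda c$,

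$$f(y)\ge\lambda f(x)+\lambda K\sum_i\big[\nu_i^2+2\nu_ig_i+c\operatorname{Var}(H_i-W_i)\big].$$

Lemma 2.3(ii) gives $R\sigma_i\nu_i\le W_i\le R|\nu_i|$. By Lemma 3.3 and (3.4), the sum is at least $-(R-b)f(x)$. Therefore

$$f(y)\ge\lambda\big(1-K(R-b)\big)f(x).$$

If $\gamma\le1/2$, then $R=b$ and $\lambda=(1-\gamma)^2$. Otherwise $\lambda=(1-2\gamma^2)/(1+2\gamma)$ and
$$1-K(R-b)=1-2\gamma(1+\gamma)(2\gamma-1)=(1+2\gamma)(1-2\gamma^2).$$
In both cases the stated bound follows. □

### 3.3. Convergence of the SPG method.

**Corollary 3.5.** *Assume the hypotheses of Theorem 3.1, 3.2 or 3.4, and let $C$ be the corresponding factor. Every infinite sequence $\{x^k\}$ generated by the SPG method with a Chen–Mangasarian smoothing is bounded and satisfies*
$$\limsup_{k\to\infty}f(x^k)\le Cf^*.$$
*If $f^*=0$, the whole sequence converges to the unique point that solves the SLCP almost surely.*

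*Proof.* We have $\tilde f(x^{k+1},\mu_k)\le\tilde f(x^k,\mu_k)$, and hence
$$\sqrt{f(x^{k+1})}\le\sqrt{f(x^k)}+2C_0\mu_k.$$
As $\sum_k\mu_k<\infty$, the values $f(x^k)$ are bounded. By (3.1), so is $\{x^k\}$. Its accumulation points are weakly stationary by [11, Theorem 2.6] and Lemma 2.2, which proves the inequality.

If $f^*=0$, every accumulation point is a zero of $f$. Two zeros $x$ and $y$ satisfy $(x-y)^TM(x-y)\le0$ almost surely, by complementarity. Taking expectations gives $x=y$. □

## 4. Examples and lower bounds.

In this section $\Omega$ is finite, and all principal minors of every $M(\omega)$ are nonzero. We call $\bar x$ a *trap* if

$$\bar x>0,\qquad \bar x_i\ne(F_\omega(\bar x))_i\ \text{ for all } i \text{ and }\omega,\qquad \nabla f(\bar x)=0 .$$

Multiplying $q$ by $t>0$ multiplies traps by $t$ and the corresponding values of $f$, including $f^*$, by $t^2$.

**Lemma 4.1.** *A trap is a strict local minimizer. Fix the parameters of the SPG method, and let $\rho$ be the uniform density on $[-\frac12,\frac12]$. After $q$ is multiplied by a sufficiently large constant, the method converges to the rescaled trap from every initial point in some neighborhood of it.*

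*Proof.* Near $\bar x$, the function $f$ is quadratic with Hessian $2E[J_\sigma^TJ_\sigma]$. The determinant of $J_\sigma$ is $1$ or a principal minor of $M$, so the Hessian is positive definite.

After rescaling, $|x_i-F_i(x)|>\mu_0/2$ for all $i$ and $\omega$ on a closed ball $B$ about $\bar x$ that lies in the open orthant. Thus $\tilde f(\cdot,\mu)=f$ on $B$ for all $\mu\le\mu_0$.

Let $S=\{x\in B:f(x)\le f(\bar x)+\eta\}$. Choose $\eta>0$ so small that $x-\alpha\nabla f(x)$ lies in the interior of $B$ for all $x\in S$ and $\alpha\in[0,\bar\alpha]$. No step increases the objective, so a run started in $S$ stays in $S$. Its inner loops terminate, since they are the classical projected gradient method on a strongly convex quadratic. The only stationary point in $S$ is $\bar x$, so the run converges to $\bar x$. □

### 4.1. Random matrix.

We first construct examples in one variable, where a scenario may have a negative coefficient. The next lemma turns them into examples with positive definite scenarios.

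**Lemma 4.2.** *Let $0<m<L$. Consider a one-dimensional SLCP with rational probabilities, coefficient $z(\omega)$ and objective $f_1$, and suppose that $E[(z-m)(z-L)]\le0$. Then, for some $n$, there is an SLCP in $R^n$ whose matrices are symmetric with spectrum in $[m,L]$ and whose objective satisfies $f(t\mathbf 1)=nf_1(t)$. If $\bar t$ is a trap of $f_1$, then $\bar t\mathbf 1$ is a trap of $f$.*

*Proof.* By repeating scenarios, assume that there are $n$ of them, all equally likely. List their data as $z,q\in R^n$. With $\ell=(m+L)/2$, the hypothesis says that
$$\|z-\ell\mathbf 1\|\le\tfrac12(L-m)\|\mathbf 1\|.$$
So $z-\ell\mathbf 1=\theta O\mathbf 1$, where $0\le\theta\le(L-m)/2$ and $O$ is a Householder reflection or the identity. The matrix $M_0=\ell I+\theta O$ is symmetric, has spectrum in $[m,L]$, and satisfies $M_0\mathbf 1=z$.

Let $T$ be the cyclic shift of coordinates. Take the equally likely scenarios $(T^jM_0T^{-j},T^jq)$ for $j=1,\dots,n$. Then $f(t\mathbf 1)=nf_1(t)$ and $f(Tx)=f(x)$.

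If $\bar t$ is a trap, no tie occurs at $\bar t\mathbf 1$. The gradient there is invariant under $T$, and so is a multiple of $\mathbf 1$. It vanishes because $\mathbf 1^T\nabla f(\bar t\mathbf 1)=nf_1'(\bar t)=0$. □

**Theorem 4.3.** (i) *Let $\delta^2\le1/2$ and $0<C<(1-2\delta^2)^{-2}$, where $0^{-2}=\infty$. There is an SLCP with symmetric matrices whose spectra lie in $\mathcal I_\delta$, and with a trap $\bar x$ such that $f(\bar x)>Cf^*$.*

(ii) *Let $\Delta(m,L)>2$. There is an SLCP with symmetric matrices whose spectra lie in $[m,L]$, and with a trap $\bar x$ such that $f(\bar x)>0=f^*$.*

*Proof.* (i) Decreasing $\delta$ slightly if necessary, we may assume that $\gamma$ is rational. Let $\bar x=1+\varepsilon$ with $\varepsilon>0$ small. Take two scalar scenarios, with $q$ determined by the last column of the table.

| probability | coefficient $z$ | $F(\bar x)$ |
|---|---|---|
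| $\gamma(1-\gamma)/(1+3\gamma)$ | $-1$ | $1$ |
| $(1+\gamma)^2/(1+3\gamma)$ | $(1-\gamma)/(1+\gamma)$ | $\gamma/(1+\gamma)$ |

In both scenarios $F(\bar x)<\bar x$. Also $f_1'(\bar x)=2E[zF(\bar x)]=0$, so $\bar x$ is a trap.

At the feasible point $y=\bar x-2\gamma$, the two residuals are
$$1-2\gamma+\varepsilon\qquad\text{and}\qquad-(1-2\gamma)\frac{\gamma}{1+\gamma}.$$
Hence $f_1(y)/f_1(\bar x)\to(1-2\gamma)^2$ as $\varepsilon\downarrow0$.

For $[m,L]=\mathcal I_\delta$, we have
$$(1-\gamma)(z-m)(z-L)=(1-z)^2-\gamma(1+z)^2.$$
In the two scenarios this equals $4$ and $-4\gamma(1-\gamma)/(1+\gamma)^2$, so its mean is zero. Lemma 4.2 now gives the result.

(ii) Put $r=\sqrt{mL}$, $\Lambda_0=(\sqrt L+\sqrt m)^2$ and $Q(z)=(z-m)(z-L)$. If $\Delta=\sqrt L-\sqrt m$, let $z_+=(m+L)/2$, which exceeds $1$. Otherwise $m<1/4$, and we let $z_+=2mL/(m+L)<1$. With $\psi=\min(1,z_+)^2$, both cases give

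$$Q(-r)=r\Lambda_0,\qquad Q(z_+)=-\tfrac14\Delta^2\psi\Lambda_0 .$$

Choose rational probabilities $p_-$ and $p_+=1-p_-$ so that $\theta:=p_+\psi/(p_-r)$ lies in $(4/\Delta^2,1)$. Assign them to the scenarios $(z,q)=(-r,\,r+\theta)$ and $(z_+,0)$, respectively. Then
$$E[Q(z)]=p_-r\Lambda_0(1-\theta\Delta^2/4)<0.$$

Since $q\ge0$, we have $f_1(0)=0$. At $\bar x=1$, the values of $F$ are $\theta$ and $z_+$, both positive and different from $1$. Moreover,
$$\tfrac12f_1'(1)=-p_-r\theta+p_+\psi=0.$$
So $\bar x$ is a trap with positive value, and Lemma 4.2 applies. □

### 4.2. Fixed matrix.

The next construction combines equality cases from the proof of Theorem 3.4. For $0<\gamma<1$, let $\alpha=\sqrt{2/\gamma}$ and $\beta=\sqrt{2\gamma/(1-\gamma)}$. Define four vectors in $R^4$:

$$\begin{aligned} d&=\big(2\gamma^2,\ -2\gamma(2+\gamma),\ 2\beta(1+\gamma)^2,\ 2\alpha\gamma^2\big), & h&=(1,\ 0,\ \beta,\ -\alpha/2),\\ z&=\big(-2\gamma(2+\gamma),\ 2\gamma^2,\ 2\beta(1-\gamma^2),\ -2\alpha\gamma^2\big), & a&=(0,\ 1,\ 0,\ \alpha/2).\end{aligned} \tag{4.1}$$

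**Lemma 4.4.** *There is a symmetric matrix $M$ with spectrum in $\mathcal I_\delta$ such that $Md=z$ and $Mh=-a$. Such a matrix also exists after exchanging $d_3$ with $z_3$ and $h_3$ with $a_3$.*

*Proof.* Put

$$\begin{aligned} u&=\tfrac12(d+z)=\big(-2\gamma,\,-2\gamma,\,2\beta(1+\gamma),\,0\big), & e&=a+h=(1,1,\beta,0),\\ v&=\tfrac12(d-z)=2\gamma\big(1+\gamma,\,-1-\gamma,\,\beta(1+\gamma),\,\alpha\gamma\big), & g&=a-h=(-1,1,-\beta,\alpha).\end{aligned}$$

Direct computation gives

$$\|v\|^2=\gamma\|u\|^2=\frac{8\gamma^2(1+3\gamma)}{1-\gamma},\qquad \|e\|^2=\gamma\|g\|^2=\frac2{1-\gamma},$$

$$v^Te=-\gamma\,u^Tg=2\beta^2\gamma(1+\gamma),\qquad u^Te=-v^Tg=\frac{8\gamma^2}{1-\gamma}.$$

The exchange reverses the signs of $v_3$ and $g_3$. It thereby reverses both $v^Te$ and $u^Tg$, and leaves the other six quantities unchanged.

In either case, $\delta u+v$ and $\delta g-e$ are both orthogonal to $\delta u-v$ and to $\delta g+e$. Let $O$ equal $I$ on the span of the first two vectors and $-I$ on its orthogonal complement. Then $\delta Ou=v$ and $\delta Og=-e$.

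The matrix $M=(I-\delta O)(I+\delta O)^{-1}$ is symmetric, and its eigenvalues are endpoints of $\mathcal I_\delta$. It maps $u+v=d$ to $u-v=z$, and it maps $g-e=-2h$ to $g+e=2a$. □

Let $\kappa_0=\big((2^{1/4}+1)/(2^{1/4}-1)\big)^2$. This is the ratio of the endpoints of $\mathcal I_\delta$ when $\delta^4=1/2$.

**Theorem 4.5.** *Each of the following occurs for an SLCP in $R^4$ with a fixed symmetric matrix and two scenarios that differ in one entry of $q$.*

(i) *Given $\delta^4\le1/2$ and $0<C<(1-2\delta^4)^{-2}$, the spectrum lies in $\mathcal I_\delta$ and there is a trap with $f(\bar x)>Cf^*$.*

(ii) *Given $0<m<L$ with $L/m>\kappa_0$, the spectrum lies in $[m,L]$ and there is a trap with $f(\bar x)>0=f^*$.*

*Proof.* (i) Take $M$ from Lemma 4.4, and put $k=1-2\gamma^2\ge0$. Let $\bar x=(1+\varepsilon,\,1,\,d_3,\,\alpha)$ with $\varepsilon>0$ small. Choose two equally likely vectors $q$ so that

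$$F(\bar x)=(1,\ 1+\varepsilon,\ \beta,\ -\alpha)\qquad\text{or}\qquad F(\bar x)=(1,\ 1+\varepsilon,\ \beta,\ 2\alpha).$$

There are no ties, and $H(\bar x)=(1,1,\beta,\mp\alpha)$. The gradient is $2(a+Mh)=0$, so $\bar x$ is a trap.

The point
$$y=\bar x-d=\big(k+\varepsilon,\ 1+2\gamma(2+\gamma),\ 0,\ \alpha k\big)$$
is feasible. From $F(y)=F(\bar x)-z$ we obtain
$$H(y)=(k+\varepsilon,\ k+\varepsilon,\ -\beta k,\ \mp\alpha k).$$
Hence $f(y)/f(\bar x)\to k^2$ as $\varepsilon\downarrow0$.

(ii) Write $[m,L]=t\,\mathcal I_\delta$ with $t=\sqrt{mL}$. Then $2\gamma^2>1$. We rescale the data in one of two ways.

- If $t\le1$, replace $(M,z,h,a)$ by $(tM,\,tz,\,th,\,t^2a)$.
- If $t>1$, start from the exchanged data of Lemma 4.4 and replace $(M,z,h,a)$ by $(tM,\,tz,\,h/t,\,a)$.

In both cases the new matrix has spectrum in $[m,L]$, and $Md=z$ and $Mh=-a$ still hold. By (4.1) and $2\gamma^2>1$, each index has one of the following types:

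(A) $a_i=0$, $d_i>0$ and $z_i\le h_i<d_i$;

(B) $h_i=0$, $a_i>0$ and $d_i\le a_i<z_i$;

(C) $a_i,d_i>0$, $h_i,z_i<0$ and $a_i/d_i+h_i/z_i\le1$.

Indices 1, 2 and 4 have types (A), (B) and (C), respectively. Index 3 has type (A) if $t\le1$ and type (B) if $t>1$.

Define $\bar x$ and $q$ as follows. For type (A), set $\bar x_i=d_i$ and $F_i(\bar x)=h_i$. For type (B), set $\bar x_i=a_i$ and $F_i(\bar x)=z_i$. For index 4, set $\bar x_4=d_4$ and $p=a_4/d_4\in(0,1)$, and let

$$F_4(\bar x)=\begin{cases}2d_4&\text{with probability }p,\\ h_4/(1-p)&\text{with probability }1-p.\end{cases}$$

There are no ties, and $\nabla f(\bar x)=2(a+Mh)=0$. So $\bar x$ is a trap, and $f(\bar x)\ge h_1^2>0$.

Let $y=\bar x-d$, so that $F(y)=F(\bar x)-z$. For types (A) and (C), we have $y_i=0$ and $F_i(y)\ge0$. For type (B), we have $y_i\ge0$ and $F_i(y)=0$. Thus $f(y)=0$. □

**Remark 4.1.** For small $\delta$, a scalar example gives a better lower bound than Theorem 4.5(i). Let $M=(1-\delta)/(1+\delta)$ and $\bar x=1+\delta+\varepsilon$. Let $F(\bar x)$ equal $1+\delta$ with probability $(1-\delta)/2$, and $\delta-1$ otherwise. Then $\bar x$ is a trap with value $1-\delta^2$. At $y=\bar x-\delta(1+\delta)$, the residuals tend to $\pm(1-\delta^2)$ as $\varepsilon\downarrow0$. So the best factor for a fixed matrix is at least $(1-\delta^2)^{-1}$.

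Call an interval $[m,L]$ *safe* if every SLCP with symmetric matrices, spectra in $[m,L]$ and $f^*=0$ has its solution as its only weakly stationary point.

**Corollary 4.6.** *Let $\kappa>1$. If $\kappa<17+12\sqrt2$, then $[\kappa^{-1/2},\kappa^{1/2}]$ is safe. If $\kappa>17+12\sqrt2$, then no interval with $L/m=\kappa$ is safe. When only fixed matrices are allowed, both statements hold with $\kappa_0$ in place of $17+12\sqrt2$.*

*Proof.* For $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the conditions $\delta^2<1/2$ and $\delta^4<1/2$ mean $\kappa<17+12\sqrt2$ and $\kappa<\kappa_0$, respectively. Theorems 3.1 and 3.4 give the positive statements.

The two numbers in the definition of $\Delta(m,L)$ have product $\sqrt\kappa+1/\sqrt\kappa-2$. This exceeds $4$ when $\kappa>17+12\sqrt2$. Then $\Delta>2$, and Theorem 4.3(ii) applies. For fixed matrices, use Theorem 4.5(ii). □

## 5. Final remark.

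For the ERM formulation, the stationarity theorem of [11] improves to a constant factor guarantee when $\delta^2<1/2$, and when $\delta^4<1/2$ if the matrix is fixed. Neither range can be enlarged. The obstructions are strict local minimizers at which $f$ is smooth, so a stronger notion of local optimality would not remove them. One constant is left undetermined: for a fixed matrix with $\delta^2<1/2$, our upper and lower bounds do not meet.

The test problems in [11, Table 4.1] have $f^*=0$ and a mean matrix of condition number $100$, which lies between the two thresholds. A fixed symmetric matrix with spectrum in $[1/10,10]$ satisfies (1.2) with $\delta=9/11<2^{-1/4}$. For such a matrix and $f^*=0$, Corollary 3.5 proves convergence to the global solution from every initial point. Once the matrix is random, Corollary 4.6 shows that the same spectral bound gives no such guarantee, under any scalar scaling.
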